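# Almost sure rates of linearly scrambled quasi-Monte Carlo sampling and a penalty method for stochastic mathematical programs with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The admissible penalty growth in the method of Lin et al. (Math Meth Oper Res 67:423–441, 2008) depends on the almost sure rate of the sampling error. We study this rate for digital $(t,d)$-sequences in base 2, such as Sobol' sequences, under random linear scrambling with a digital shift and at sample sizes $k=2^m$. For every square integrable integrand, the error is almost surely at most $k^{-1/2}\exp(O(\sqrt{\log\log k}))$. For a generic continuous integrand, it almost surely exceeds $k^{-1/2}\exp(\mu\sqrt{\log\log k})$ infinitely often, for every $\mu<\sqrt{(\log 2)/2}$. This constant is exact when $d=1$ and $t=0$. In particular, the iterated logarithm bound of Monte Carlo sampling fails. We deduce bounds of matching form on the admissible penalty growth, and show that some parameters that are safe for Monte Carlo sampling produce nonoptimal limits.

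**Keywords** Quasi-Monte Carlo methods · Linear scrambling · Almost sure convergence · Equilibrium constraints · Penalization

**Mathematics Subject Classification** 65C05 · 60F15 · 90C15 · 90C33

## 1 Introduction

This paper asks how accurate quasi-Monte Carlo sampling is, with probability one, when the integrand is only square integrable. The question arises from the stochastic mathematical program with equilibrium constraints

$$\begin{aligned}\min\ &\mathbb E[f(x,y,\omega)]\\ \text{s.t. }&g(x,y)\le0,\quad h(x,y)=0,\\ &0\le y\perp\mathbb E[F(x,y,\omega)]\ge0.\end{aligned}\tag{1.1}$$

We take $\omega$ uniform on $[0,1]^d$. This covers every distribution on $\mathbb R^d$, because no continuity in $\omega$ is required.

Lin et al. (2008) replace the expectations by averages over $k$ samples and penalize the smoothed complementarity constraint with a weight $\rho_k$. Their convergence theorems need the sampling error to be $o(\rho_k^{-1/2})$ with probability one (w.p.1). For independent samples with finite variance, the law of the iterated logarithm therefore allows any $\rho_k=o(k/\log\log k)$. For quasi-Monte Carlo samples, they propose larger weights on the strength of the error bound $O((\log k)^d/k)$. That bound requires bounded variation, which fails for unbounded data and for most continuous data.

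Quasi-Monte Carlo methods for stochastic programs have been studied by Pennanen and Koivu (2005), Homem-de-Mello (2008), Heitsch et al. (2016) and Melnikov and Milz (2024). For rough integrands the points must be randomized. Nested scrambling gives variance $o(1/k)$ for every square integrable integrand (Owen 1998). The cheaper linear scrambling of Matoušek (1998), which MATLAB and SciPy use for Sobol' points, has the same variance (Owen 2003), although its errors can have heavy tails (Pan and Owen 2023). Owen and Rudolf (2021) proved a strong law for nested scrambling and suggested that linear scrambling might satisfy one too. The best published almost sure rate that we know for linear scrambling is the one implied by the variance bound, namely $k^{-1/2}(\log k)^{1/2+\delta}$ along $k=2^m$.

We show that, for digital sequences in base 2 and $k=2^m$, the worst almost sure rate over square integrable integrands is

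$$k^{-1/2}\exp\big(\Theta(\sqrt{\log\log k})\big)$$

in every fixed dimension. The second factor is smaller than any positive power of $\log k$ and larger than any power of $\log\log k$. For $d=1$ and $t=0$ we also find the constant in the exponent. The lower bound comes from quadratic Gauss sums, and the upper bound from a moment inequality for random triangular matrices. We then apply both to the choice of $\rho_k$.

We write $\|\cdot\|_p$ for $L^p$ norms, $\mathbb E[X;\mathcal E]$ for $\mathbb E[X1_{\mathcal E}]$, and $|a|=a_1+\dots+a_d$. Constants $c$ depend only on $d$, and constants $c'$ only on $d$ and $t$. They may change between occurrences.

## 2 Preliminaries

We identify a point of $[0,1]$ with its binary digit sequence $u$, and add digits modulo 2. The first $a$ digits are $u_{\le a}$, and the others are $u_{>a}$. Nonnegative integers are identified with their binary digit vectors, so $V_m:=\{0,\dots,2^m-1\}$ is a vector space over $\mathbb F_2$. A *box of shape* $a\in\mathbb N_0^d$ prescribes the first $a_j$ digits of each coordinate $j$.

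**Definition 2.1** (see Niederreiter 1992) Infinite binary matrices $C_1,\dots,C_d$ generate a *digital $(t,d)$-sequence* if $v\mapsto((C_jv)_{\le a_j})_j$ maps $V_m$ onto $\mathbb F_2^{|a|}$ whenever $|a|\le m-t$.

Write $Cv=(C_jv)_j$. A box of shape $a$ contains $Cv$ for exactly $2^{m-|a|}$ indices $v\in V_m$ if $|a|\le m-t$, and for at most $2^t$ indices if $|a|\ge m-t$.

**Definition 2.2** (Matoušek 1998) The *linearly scrambled sequence* is $\omega_v:=(L_jC_jv+s_j)_{j\le d}$. Here each $L_j$ is lower triangular with unit diagonal. The entries below the diagonals and the digits of the shifts $s_j$ are independent fair bits.

This sequence is fixed throughout. Each $\omega_v$ is uniformly distributed. Put

$$S_m(\psi):=\sum_{v\in V_m}\psi(\omega_v),\qquad e_m(\psi):=2^{-m}S_m(\psi)-\int\psi .$$

A *frequency* $\xi$ is a $d$-tuple of finitely supported binary vectors. Its *level* $\ell\in\mathbb N_0^d$ lists the position of the last nonzero digit of each $\xi_j$, with $\ell_j=0$ if $\xi_j=0$. The Walsh functions $w_\xi(u)=(-1)^{\xi\cdot u}$ form an orthonormal basis, and

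$$S_m(\psi)=2^m\sum_{\xi\in D_m}\hat\psi(\xi)w_\xi(s),\qquad D_m:=\{\xi:\ \xi\cdot LCv=0\ \text{ for all }v\in V_m\}.\tag{2.1}$$

**Lemma 2.1** *Let $\Gamma=2^{t+d}$ and $\lambda>0$.*

(a) *If $\xi\ne0$, then $\mathbb P(\xi\in D_m)\le\Gamma2^{-m}$. Hence $\mathbb ES_m(\psi)^2\le\Gamma2^m\|\psi\|_2^2$ when $\int\psi=0$.*

(b) *If $G\ge0$, then $\mathbb P(\sup_m2^{-m}S_m(G)>\lambda)\le\lambda^{-1}\int G$.*

(c) *If $\tilde G\ge0$ is supported on the frequencies of one level $\ell\ne0$, then*

$$\mathbb P\Big(\sup_m2^m\sum_{\xi\in D_m}\tilde G(\xi)>\lambda\Big)\le\frac\Gamma\lambda\sum_\xi\tilde G(\xi).$$

*Proof* Given $L$, the quantities in (b) are averages of $G$ over cosets of increasing subgroups through the uniform point $s$. They form a reverse martingale, so Doob's inequality gives (b).

The frequencies of level $\ell$ form a coset $e+\Xi$. Here $e_j$ is the $\ell_j$th unit vector (zero if $\ell_j=0$), and $\Xi$ consists of the frequencies supported on earlier digits. Thus $|\Xi|\ge2^{|\ell|-d}$. Condition on the rows of each $L_j$ before row $\ell_j$. This fixes the automorphism $L^T$ of $\Xi$, and $L^Te=e+L^T\theta$ with $\theta$ uniform on $\Xi$. Therefore $e+\zeta\in D_m$ exactly when $\zeta+\theta$ belongs to

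$$A_m:=\{\zeta'\in\Xi:\ (e+L^T\zeta')\cdot Cv=0\ \text{ for all }v\in V_m\}.$$

If $A_m\neq\emptyset$, Definition 2.1 forces $|\ell|>m-t$. It then shows that at most $2^{|\ell|-m+t}$ frequencies of level at most $\ell$ annihilate $CV_m$. So $|A_m|\le\Gamma2^{-m}|\Xi|$, which together with (2.1) proves (a).

The nonempty $A_m$ are decreasing affine subspaces. The averages of $\tilde G$ over $e+\theta+A_m$ thus form a martingale with mean $|\Xi|^{-1}\sum\tilde G$. Doob's inequality gives (c). □

Let $E_a$ average over the digits after the $a_j$th in each coordinate $j$, with no averaging when $a_j=\infty$.

**Lemma 2.2** *For each $j$, let $(a_j,\beta_j)$ range over a finite family of pairs with $a_j\le\beta_j$ whose intervals $(a_j,\beta_j]$ are disjoint. Then*

$$\int\max_{(a,\beta)}E_a\big[(E_\beta\psi)^2\big]\le5^d\|\psi\|_2^2 .$$

*Proof* In coordinate $j$ write $E_{\beta_j}=E_{a_j}+\Delta_j$, and put $\Delta_J=\prod_{j\in J}\Delta_j$. Conditional orthogonality gives

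$$E_a[(E_\beta\psi)^2]=\sum_{J\subseteq\{1,\dots,d\}}E_{a_J}\big[(E_{a_{J^c}}\Delta_J\psi)^2\big].$$

Bound the maximum over the pairs in $J$ by their sum. For the other coordinates use Doob's $L^2$ inequality, one coordinate at a time. The functions $\Delta_J\psi$ for different choices of pairs are orthogonal projections of $\psi$ onto orthogonal spaces. So $J$ contributes at most $4^{d-|J|}\|\psi\|_2^2$. □

## 3 Quasi-Monte Carlo sampling and penalty method

Let $\phi_\epsilon(a,b)=a+b-\sqrt{a^2+b^2+\epsilon^2}$, and let $\Phi_\epsilon$ apply it componentwise. For $k=2^m$, denote by $f_k,F_k$ the averages of $f,F$ over $\omega_0,\dots,\omega_{k-1}$. The approximation of Lin et al. (2008) is

$$\min\ \theta_k(x,y):=f_k(x,y)+\rho_k\|\Phi_{\epsilon_k}(y,F_k(x,y))\|^2\quad\text{s.t. }g(x,y)\le0,\ h(x,y)=0.\tag{3.1}$$

Its behavior depends on $\sqrt{\rho_k}\,e_m(\psi)$, where $\psi$ is a component of $F(x,y,\cdot)$. We measure the error by

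$$\Lambda(\psi):=\limsup_{m\to\infty}\frac{\log\big(2^{m/2}|e_m(\psi)|\big)}{\sqrt{\log m}},\qquad\text{and put}\quad\Lambda_*:=\sqrt{\tfrac12\log2}.$$

With independent samples, $\Lambda(\psi)\le0$ w.p.1 for every $\psi\in L^2$. The following is our main result.

**Theorem 3.1** *Consider a linearly scrambled digital $(t,d)$-sequence in base 2.*

(a) *There is $\Lambda_d<\infty$, depending only on $d$, such that for all $\psi\in L^2$ and $M\ge3$,*

$$\mathbb P\Big(\max_{1\le m\le M}2^{m/2}|e_m(\psi)|>e^{\Lambda_d\sqrt{\log M}}\|\psi\|_2\Big)\le c'e^{-\sqrt{\log M}}.$$

*Consequently $\Lambda(\psi)\le\Lambda_d$ w.p.1.*

(b) *For every $\psi$ in a residual subset of $C([0,1]^d)$, we have $\Lambda(\psi)\ge\Lambda_*$ w.p.1.*

(c) *If $d=1$ and $t=0$, then $\Lambda(\psi)\le\Lambda_*$ w.p.1 for every $\psi\in L^2$.*

Part (a) is proved in Sect. 4, and parts (b) and (c) in Sect. 5.

## 4 Convergence analysis

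Throughout this section, $p\ge2$ is an even integer.

### 4.1 Random rectangular matrices

Let $B$ be a uniformly random binary matrix of any finite size. Consider

$$Z=\sum_{u\ne0,\ \eta\ne0}A(u,\eta)(-1)^{\eta\cdot Bu},\qquad\sigma^2:=\sum_{u,\eta}\|A(u,\eta)\|^2=\mathbb E\|Z\|^2,\tag{4.1}$$

with coefficients in a Hilbert space. Let $Z_u$ and $Z^\eta$ be the partial sums with $u$ and $\eta$ fixed, respectively. They depend only on $Bu$ and on $B^T\eta$.

The next lemma is a degree-one form of the hypercontractive inequalities of Ellis et al. (2023) and Evra et al. (2024). We give a direct proof that allows vector coefficients.

**Lemma 4.1** *If every $\|Z_u\|$ and $\|Z^\eta\|$ is bounded by $\tau$, then $\|Z\|_p\le3\cdot2^{p/4}(\sigma+\tau)$.*

*Proof* Let $Y=\sum_X\hat Y(X)(-1)^{\operatorname{tr}X^TB}$ be Hilbert-valued and involve only matrices $X$ of rank at most $r$. A term $A(u,\eta)\otimes\hat Y(X)$ of $Z\otimes Y$ has index $X'=X+\eta u^T$. We divide these terms into three groups.

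If the rank increases, $u$ and $\eta$ lie in the row and column spaces of $X'$. Each $X'$ thus receives at most $4^{r+1}$ terms. This group has $L^2$ norm at most $2^{r+1}\sigma\|Y\|_2$.

If the rank decreases, $u$ and $\eta$ lie in the row and column spaces of $X$. Each $X$ is thus used at most $4^r$ times. The Cauchy–Schwarz inequality in $(u,\eta)$ gives the bound $2^r\sigma\|Y\|_2$.

If the rank is unchanged, $X$ and $X'$ have the same row space or the same column space. Let $P_U$ project onto the indices with row space $U$. The terms preserving the row space sum to

$$\sum_UP_U\Big(\sum_{u\in U\setminus\{0\}}Z_u\otimes P_UY\Big),$$

whose norm is at most $2^r\tau\|Y\|_2$ by orthogonality. The same argument applies to the terms preserving the column space, and to those preserving both. By inclusion–exclusion, the third group has norm at most $3\cdot2^r\tau\|Y\|_2$.

Hence $\|Z\otimes Y\|_2\le3\cdot2^r(\sigma+\tau)\|Y\|_2$. Apply this to $Y=Z^{\otimes r}$ for $r=0,\dots,p/2-1$. □

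We next remove the boundedness assumption. The resulting inequality will be iterated, so it is essential that its first constant does not depend on $p$.

**Lemma 4.2** *Let $\mathcal E_u$ be events determined by $Bu$, let $\mathcal E^\eta$ be events determined by $B^T\eta$, and let $\mathcal E$ be the intersection of all of them. Then*

$$\mathbb E[\|Z\|^p;\mathcal E]\le6\Big(\sum_u\mathbb E[\|Z_u\|^p;\mathcal E_u]+\sum_\eta\mathbb E[\|Z^\eta\|^p;\mathcal E^\eta]\Big)+2^{6p^2}\sigma^p .$$

*Proof* Assume $\sigma>0$ and put $\tau=2^{2p+1}\sigma$. Call $u$ *active* if $\|Z_u\|>\tau$, and likewise for $\eta$. Let $W$ be the sum of all active $Z_u$ and $Z^\eta$, and let $N$ be their number. The expected number of active indices of each kind is at most $\delta:=\sigma^2/\tau^2$.

(a) The function $Z':=Z-W+\mathbb EW$ has the form (4.1), and $\|Z'\|_2\le3\sigma$. The Fourier coefficients of $Z^\eta1_{\{\eta\text{ active}\}}$ have norm at most $\mathbb E\|Z^\eta\|^2/\tau$, and similarly for $u$. Therefore $\|Z'_u\|\le\tau+2\sigma^2/\tau\le3\tau$. The same holds for $Z'^\eta$, and $\|\mathbb EW\|\le2\tau$. Lemma 4.1 gives

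$$\|Z-W\|_p\le20\cdot2^{p/4}\tau .\tag{4.2}$$

(b) Condition on a value of $Bu$ for which $u$ is active. Let $1+r_1$ be the rank of the active vectors of the first kind, and $r_2$ the rank of the active $\eta$.

Linearly independent vectors have independent images under $B$, so a union bound gives $\mathbb P(r_1\ge r\mid Bu)\le\delta^r$. For linearly independent $\eta_1,\dots,\eta_r$, the conditional law of $(B^T\eta_i)_i$ is uniform on an affine subspace of codimension $r$. Hence $\mathbb P(r_2\ge r\mid Bu)\le(2\delta)^r$. Since $N\le8^{\max(r_1,r_2)}$,

$$\mathbb E[N^p\mid Bu]\le1+2\sum_{r\ge1}(2\cdot8^p\delta)^r\le2 .$$

The same holds given $B^T\eta$ with $\eta$ active. Now $\|W\|^p$ is at most $N^p$ times the sum of the $p$th powers of the norms of the active terms. So $\mathbb E[\|W\|^p;\mathcal E]$ is at most twice the parenthesis in the statement.

Finally, use $\|Z\|^p\le(1+1/p)^p\|W\|^p+(p+1)^p\|Z-W\|^p$ and (4.2). □

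### 4.2 Random triangular matrices

Let $L,s$ be the scrambling of one coordinate, and let $0\le b\le M$ with $M\geq3$. Consider a finite sum with Hilbert space coefficients,

$$Z=\sum_{u,\xi}A(u,\xi)(-1)^{\xi\cdot(Lu+s)},\qquad\text{where every }\xi\text{ has }\xi_{>b}\ne0.\tag{4.3}$$

We split it along a tree whose nodes are triples $\alpha\le a\le\beta$.

- The root is $(0,b,\infty)$. Its children are the *terminal* node $(b,b,\infty)$, which is a leaf, and the node with endpoints $(\alpha,\beta)=(0,b)$.
- A node with $\beta<\infty$ has $a=\lfloor(\alpha+\beta)/2\rfloor$. It is a leaf if $\beta-\alpha\le1$. Otherwise its children have endpoints $(a,\beta)$ and $(\alpha,a)$.

There are at most $3M$ nodes, and the depth is at most $\log_2M+2$. Within a generation, the intervals $(\alpha,\beta]$ are disjoint.

A *cell* of a node is a set of pairs $(u,\xi)$ with prescribed $u_{\le\alpha}$ and $\xi_{>\beta}$. A *tile* is a set with prescribed $u_{\le a}$ and $\xi_{>a}$, except that the tiles of the terminal node are its cells. Tiles of this kind come from time-frequency analysis (Thiele 2006). Write $Z_T$ for the part of (4.3) indexed by a set $T$. For a cell $\gamma$, put

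$$\sigma_\gamma^2:=\sum_{\text{tiles }T\subseteq\gamma}\|Z_T\|^2,$$

where the tiles belong to the same node. Let $\sigma^*$ be the maximum of $\sigma_\gamma$ over all nodes and cells.

**Lemma 4.3** *At each node, $\sum_\gamma\mathbb E\sigma_\gamma^2=\mathbb E\|Z\|^2$. Moreover, for $\lambda>0$,*

$$\mathbb E[\|Z\|^p;\ \sigma^*\le\lambda]\le2^{8p^2}M^4\lambda^{p-2}\,\mathbb E\|Z\|^2 .$$

*Proof* Regard $s$ as column zero of $L$. At a given node, let $B$ be the block formed by columns $0,\dots,a$ and the relevant rows after row $a$. Condition on all other entries. The block enters (4.3) through $\eta\cdot B\tilde u$, where $\eta=\xi_{>a}\ne0$ and $\tilde u=(1,u_{\le a})\ne0$. Sums over distinct tiles are therefore orthogonal, which proves the first assertion.

Let $\mathcal E_\gamma$ be the event that $\sigma_{\gamma'}\le\lambda$ for $\gamma'=\gamma$ and for all cells $\gamma'\subseteq\gamma$ of descendant nodes. Put $I_\gamma=\mathbb E[\|Z_\gamma\|^p;\mathcal E_\gamma]$.

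Suppose the node is not a leaf. Under the conditioning above, $Z_\gamma$ has the form (4.1) with the constant $\sigma=\sigma_\gamma$. Its partial sums with fixed $\tilde u$, or with fixed $\eta$, are exactly the $Z_{\gamma'}$ for the cells $\gamma'\subseteq\gamma$ of the two children. The corresponding events $\mathcal E_{\gamma'}$ depend only on $B\tilde u$, or only on $B^T\eta$. Lemma 4.2, applied when $\sigma_\gamma\le\lambda$, gives

$$I_\gamma\le6\sum_{\gamma'}I_{\gamma'}+2^{6p^2}\lambda^{p-2}\mathbb E\sigma_\gamma^2 .$$

At a leaf, a cell has at most two tiles, so this holds with no first term. Iteration from the root produces a total factor of at most $6^{\log_2M+2}\cdot3M\cdot2^{6p^2}\le2^{8p^2}M^4$. □

### 4.3 Limiting behavior of the sampling error

Fix $M\ge3$. The *class* of a frequency is its level with each entry above $M$ replaced by $\infty$.

**Lemma 4.4** *Let $\psi$ be a finite Walsh sum whose frequencies lie in one nonzero class. Then*

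$$\mathbb P\Big(\max_{1\le m\le M}2^{-m/2}|S_m(\psi)|>\lambda\Big)\le c'e^{c\sqrt{\log M}}\,\|\psi\|_2^2/\lambda^2 .$$

*Proof* We have

$$S_m(\psi)=\sum_{v\in V_m}\sum_\xi\hat\psi(\xi)\prod_j(-1)^{\xi_j\cdot(L_jC_jv+s_j)}.$$

In coordinate $j$, use the tree with $b=M$ if the class entry is $\infty$, and with $b=\ell_j-1$ if it is $\ell_j\in[1,M]$. If the entry is zero, use only a terminal node with $b=0$.

Choose a node in each of the first $j$ coordinates. Products of their cells and tiles partition the pairs $(v,\xi)$, and define $\sigma_\gamma$ as before. Let $\sigma_m^{(j)}$ be the largest $\sigma_\gamma$ over all choices, so $\sigma_m^{(0)}=|S_m(\psi)|$.

(a) *Reduction to $\sigma_m^{(d)}$.* Fix a cell $\gamma$ in the first $j-1$ coordinates. The vector $(Z_T)_{T\subseteq\gamma}$ has norm $\sigma_\gamma$. As a function of $(L_j,s_j)$, it has the form (4.3), unless the class entry is zero and $\sigma_m^{(j)}=\sigma_m^{(j-1)}$. By Lemmas 4.3 and 2.1(a), the sum of $\mathbb E\sigma_\gamma^2$ over all these cells is at most $(3M)^d\Gamma2^m\|\psi\|_2^2$. Lemma 4.3 and a union bound give

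$$\mathbb P\big(\sigma_m^{(j-1)}>K\lambda,\ \sigma_m^{(j)}\le\lambda\big)\le K^{-p}2^{8p^2}M^4(3M)^d\,\Gamma2^m\|\psi\|_2^2/\lambda^2 .$$

Take $p=2\lceil\sqrt{\log M}\rceil$ and $K=e^{c\sqrt{\log M}}$, with $c$ so large that $K^{-p}2^{8p^2}M^4(3M)^d\le1/M$. Replace $\lambda$ by $K^{d-j}2^{m/2}\lambda$ and sum over $j$ and $m$:

$$\mathbb P\Big(\max_m2^{-m/2}|S_m(\psi)|>K^d\lambda\Big)\le\frac{d\Gamma\|\psi\|_2^2}{\lambda^2}+\mathbb P\Big(\max_m2^{-m/2}\sigma_m^{(d)}>\lambda\Big).\tag{4.4}$$

Now fix a cell $\gamma$ in all $d$ coordinates, with node vectors $\alpha,a,\beta$. We dominate $\sigma_\gamma$ by means of two functions that depend neither on the cell nor on $m$. A tile consists of a box $R$ of shape $a$ and a frequency set $\Theta$. If $\psi_\Theta$ is the corresponding part of the Walsh series, then

$$Z_T=\sum_{v\in V_m:\ Cv\in R}\psi_\Theta(\omega_v).$$

(b) *The case $|a|\ge m-t$.* Each such sum has at most $2^t$ terms. Let $\Theta_\gamma$ be the frequency set of the cell. Put $a_j'=\infty$ at terminal nodes and $a'_j=a_j$ otherwise. We have $\psi_{\Theta_\gamma}=w_\zeta E_\beta(w_\zeta\psi)$, where $\zeta$ is the prescribed value of $\xi_{>\beta}$. Parseval's identity gives

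$$\sum_{\Theta\subseteq\Theta_\gamma}\psi_\Theta^2=E_{a'}[\psi_{\Theta_\gamma}^2]\le G:=\max_{\text{nodes}}E_{a'}\big[(E_\beta|\psi|)^2\big].$$

Consequently

$$2^{-m}\sigma_\gamma^2\le2^t\,2^{-m}S_m(G).\tag{4.5}$$

Lemma 2.2, applied to each choice of generations in the $d$ trees, gives $\int G\le c(\log M)^d\|\psi\|_2^2$.

(c) *The case $|a|<m-t$.* Now every $a_j<M$. In a coordinate of class $\infty$, the node is therefore neither the root nor the terminal node. It follows that all frequencies of $\psi$ in the cell have the same level $\ell$, and that each tile fixes $\eta=\xi_{>a}$. Write $\psi_\Theta=w_\eta\varphi_\eta$, where $\varphi_\eta$ is constant on boxes of shape $a$.

The indices with $Cv\in R$ form a coset of the subspace $\{v\in V_m:(Cv)_{\le a}=0\}$, which has $2^{m-|a|}$ elements. The sum of $w_\eta(\omega_v)$ over this coset is zero unless $\eta\cdot LCv$ vanishes on the subspace. In that event, this functional is a combination of the digits of $(LCv)_{\le a}$. So some $\xi\in D_m$ has $\xi_{>a}=\eta$.

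Scrambling maps the boxes $R$ of the cell onto the boxes $R'$ of shape $a$ inside one box of shape $\alpha$. Let $\tilde E_a$ average a function of $\xi$ over the digits $\xi_{\le a}$. Parseval's identity on that box gives, for $\xi_{>a}=\eta$,

$$\sum_{R'}\varphi_\eta(R')^2\le2^{|a|-|\alpha|}\sum_{\xi_{(\alpha,a]}}\Big(\sum_{\xi_{\le\alpha}}|\hat\psi(\xi)|\Big)^2=4^{|a|}\,\tilde E_a\big[(\tilde E_\alpha|\hat\psi|)^2\big](\xi).$$

Put $\tilde G:=\max_{\text{nodes}}\tilde E_a[(\tilde E_\alpha|\hat\psi|)^2]$. Multiplying by $4^{m-|a|}$ and summing over $\eta$, we obtain

$$2^{-m}\sigma_\gamma^2\le2^m\sum_{\xi\in D_m\text{ of level }\ell}\tilde G(\xi).\tag{4.6}$$

These averages preserve each level in the class. Apply Lemma 2.2 on each level with the order of the digits reversed. It gives $\sum_\xi\tilde G(\xi)\le c(\log M)^d\|\psi\|_2^2$.

(d) Apply Lemma 2.1(b) to (4.5). Apply Lemma 2.1(c) to (4.6), and sum over the levels. The last probability in (4.4) is then at most $c'(\log M)^d\|\psi\|_2^2/\lambda^2$. Rescaling $\lambda$ proves the lemma. □

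*Proof of Theorem 3.1(a)* We may assume $\int\psi=0$ and $\|\psi\|_2\le1$. Since only finitely many $m$ occur, we may also approximate $\psi$ by a finite Walsh sum. Split it into $2^d$ parts according to which class entries equal $\infty$. It suffices to treat one part, written as $\sum_\kappa\psi_\kappa$ over $N\le(M+1)^d$ classes.

Let $X_\kappa=\max_{m\le M}2^{-m/2}|S_m(\psi_\kappa)|$. We add the bounds of Lemma 4.4 in the manner of Stein and Weiss (1969). Terms with $X_\kappa\le\lambda/\sqrt{2N}$ contribute at most $\lambda^2/2$ to $\sum X_\kappa^2$. Hence

$$\begin{aligned}\mathbb P\Big(\sum_\kappa X_\kappa^2>\lambda^2\Big)&\le\sum_\kappa\mathbb P(X_\kappa>\lambda)+\frac2{\lambda^2}\sum_\kappa\mathbb E\Big[X_\kappa^2;\ \frac\lambda{\sqrt{2N}}<X_\kappa\le\lambda\Big]\\&\le c'e^{c\sqrt{\log M}}\lambda^{-2}\log M.\end{aligned}\tag{4.7}$$

Next, let $Y_r$ be Hilbert-valued, each equal to a fresh random sign times a function of the earlier signs. A constant term $Y_0$ is allowed. Then

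$$\mathbb P\Big(\big\|\sum Y_r\big\|>q\lambda,\ \sum\|Y_r\|^2\le\lambda^2\Big)\le2e^{-q^2/2}.\tag{4.8}$$

This is a standard bound (see Kallenberg and Sztencel 1991). Indeed, convexity of $\cosh\sqrt{\cdot}$ shows that $\cosh(\nu\|\sum_{r\le n}Y_r\|)\exp(-\tfrac12\nu^2\sum_{r\le n}\|Y_r\|^2)$ is a supermartingale starting at a value at most one. Take $\nu=q/\lambda$.

By (2.1), the part of $S_m$ with $\ell_j=r\ge1$ is $(-1)^{s_{j,r}}$ times a function of the earlier digits of $s_j$, once all other randomness is fixed. Apply (4.8) successively to the coordinates with finite class entries, each time to the vector of parts already separated. With $q=2\sqrt{\log M}$ we get

$$\mathbb P\Big(\max_{m\le M}2^{-m/2}\Big|\sum_\kappa S_m(\psi_\kappa)\Big|>q^d\lambda,\ \sum_\kappa X_\kappa^2\le\lambda^2\Big)\le\frac{2d}M .$$

Combine this with (4.7), taking $\log\lambda$ to be a sufficiently large multiple of $\sqrt{\log M}$. This proves the inequality. The Borel–Cantelli lemma along $M=2^r$ gives the almost sure statement. □

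## 5 Sharpness of the rate

### 5.1 A lower bound in every dimension

Let $Q$ be a Boolean polynomial of degree at most two in infinitely many variables, with independent fair coefficients. Put $W_m=\sum_{v\in V_m}(-1)^{Q(v)}$.

**Lemma 5.1** *With probability one, $\limsup_m\log(2^{-m/2}|W_m|)/\sqrt{\log m}\ge\Lambda_*$.*

*Proof* Call $m$ *regular* if the alternating form $Q(u+v)+Q(u)+Q(v)+Q(0)$ is nondegenerate on $V_m$. Zero is regular, and $|W_m|=2^{m/2}$ at every regular $m$.

Let $m$ be regular. For $v$ in the span of the later variables, there is a unique $\pi(v)\in V_m$ such that $v+\pi(v)$ is orthogonal to $V_m$. The map $\pi$ is linear, and

$$Q(u+v+\pi(v))=Q(u)+Q'(v),\qquad u\in V_m .$$

Here $Q'(v)$ differs from $Q(v)+Q(0)$ by a polynomial determined by the coefficients involving one of the first $m$ variables. So $Q'$ is a fresh uniform polynomial of degree at most two with zero constant term. Its sums $W'_j$ satisfy $|W_{m+j}|=2^{m/2}|W_j'|$. Moreover, $m+j$ is regular for $Q$ exactly when $j$ is regular for $Q'$.

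The regular times $T_n$ thus form a renewal process. An even time $2r$ is regular with probability $\prod_{i=1}^r(1-2^{1-2i})>0.4$ (MacWilliams and Sloane 1977, Chap. 15). The gaps therefore have finite mean, and $T_n=O(n)$ w.p.1.

Put $j=j_n=\lfloor\sqrt{2\log_2n}\rfloor-1$. Given the past, the polynomial $Q'$ at time $T_n$ vanishes on its first $j$ variables with probability $2^{-j(j+1)/2}\ge1/n$. This event is decided by time $T_{n+1}$, because it forces $T_{n+1}>T_n+j$. By the conditional Borel–Cantelli lemma, it occurs infinitely often. When it does, $2^{-m/2}|W_m|=2^{j_n/2}$ at $m=T_n+j_n=O(n)$. □

*Proof of Theorem 3.1(b)* Let $u_1,u_2,\dots$ be the digits of the first coordinate. Define

$$\psi_n=(-1)^{\sum_{r=1}^nu_{n+2r-1}u_{n+2r}},\qquad\text{so that}\quad\int\psi_n=2^{-n}.$$

Fix $M$. For large $n$, the digits of $L_1C_1v+s_1$ after the $n$th are independent uniform affine functions on $C_1V_M$. The exponent of $\psi_n(\omega_v)$ is then an $n$-step random walk on the finite group of polynomials of degree at most two on $C_1V_M$. Its steps generate the group and vanish with positive probability. Its law therefore tends to the uniform law.

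There is $t_0\le t$ with $\dim C_1V_m=m-t_0$ for all $m\ge m_0$. Hence the finite-dimensional distributions of $(2^me_m(\psi_n))_{m\ge m_0}$ converge to those of $(2^{t_0}W_{m-t_0})_{m\ge m_0}$. This remains true after changing $\psi_n$ on a set of measure $2^{-n}$ to make it continuous and bounded by one.

Fix $0<\mu<\Lambda_*$ and put $H(\psi)=\sup_{m\ge1}2^{m/2}e^{-\mu\sqrt{\log m}}|e_m(\psi)|$. Lemma 5.1 shows that $H(\psi_n)\to\infty$ in probability. The sets

$$\mathcal K_N=\{\psi\in C([0,1]^d):\ \mathbb P(H(\psi)\le N)\ge1/N\}$$

are closed by the reverse Fatou lemma. If $\psi$ is an ordinary polynomial, the Koksma–Hlawka inequality gives $e_m(\psi)=O(m^d2^{-m})$ uniformly in the scrambling, so $H(\psi)$ is bounded. For any $\delta>0$, it follows that $\psi+\delta\psi_n\notin\mathcal K_N$ for large $n$.

Thus each $\mathcal K_N$ is nowhere dense. Outside their union, $H(\psi)=\infty$ and hence $\Lambda(\psi)\ge\mu$ w.p.1. Let $\mu$ increase to $\Lambda_*$ along a sequence. □

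### 5.2 The exact constant in dimension one

The next argument is related to Cauchy–Schwarz bounds for systems of linear forms (Gowers and Wolf 2010). Self-dual codes play a similar role in the invariant theory of Clifford groups (Nebe et al. 2001).

**Lemma 5.2** *Let $d=1$, $t=0$, $k=2^m$, and let $p$ be even. If $\|\chi\|_2\le1$, $\|\chi\|_\infty\le\tau\sqrt k$ and $\|\hat\chi\|_\infty\le\tau/\sqrt k$, then*

$$\mathbb E\big(S_m(\chi)/\sqrt k\big)^p\le c\,2^{p^2/8}+c\,p\,2^{p^2/4}\max(\tau^2,\tau^p).$$

*Proof* The space $LCV_m$ is a uniformly random linear graph over the first $m$ digits. So is the image of a uniformly random linear map $B$ on $V_m$, conditional on its top $m\times m$ block being invertible. That event has probability above $1/4$. At the cost of a factor four, we may therefore take $\omega_v=Bv+s$.

Expand the $p$th power. For a tuple $v_1,\dots,v_p$, put $X_i=Bv_i+s$. The digit vectors of $(X_1,\dots,X_p)$ are independent and uniform on a code $\mathcal C\subseteq\mathbb F_2^p$. This code is spanned by the all-one vector and the rows of the matrix $(v_1,\dots,v_p)$. At most $k^{\dim\mathcal C}$ tuples give the same code.

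Say that a set of positions *determines* $i$ if, on $\mathcal C$, coordinate $i$ is a linear combination of those coordinates. Otherwise $X_i$ is independent of the corresponding variables. Call $i$ *tied* if both the earlier and the later positions determine it, and *free* if neither do. Computing the rank from each end gives

$$2\dim\mathcal C=p-\#\text{tied}+\#\text{free}.\tag{5.1}$$

Let $Y_i=\mathbb E[\chi(X_1)\cdots\chi(X_i)\mid X_{i+1},\dots,X_p]$, with $Y_0=1$. Conditioning only deletes Fourier terms, so $Y_i$ is also a function of $X_1,\dots,X_i$. Moreover, $Y_i=\mathbb E[\chi(X_i)Y_{i-1}\mid X_{i+1},\dots,X_p]$. We have three bounds.

- Always, $\|Y_i\|_2\le\|\chi\|_\infty\|Y_{i-1}\|_2$.
- If $i$ is not tied, $\|Y_i\|_2\le\|\chi\|_2\|Y_{i-1}\|_2$. Use independence from the earlier variables, or the conditional Cauchy–Schwarz inequality and independence from the later ones.
- If $i$ is free, $\|Y_i\|_2\le\|\hat\chi\|_\infty\|Y_{i-1}\|_2$. Indeed, the products of a character of $Y_{i-1}$ with a character of $X_i$ are all distinct. For each character of $Y_{i-1}$, at most one product survives the conditioning.

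By (5.1), the code contributes at most $\tau^{\#\text{tied}+\#\text{free}}$ to the normalized moment, and this exponent is even. We may use any ordering of the positions. So the contribution is at most $\max(\tau^2,\tau^p)$, unless no ordering has a tied or free position.

In that remaining case the contribution is at most one, and we claim that $\mathcal C=\mathcal C^\perp$. Let $P$ be the support of a minimal nonzero word of $\mathcal C^\perp$, and let $i\in P$. The set $P\setminus\{i\}$ determines $i$, so the complement of $P$ does not. Some word of $\mathcal C$ therefore has support $P'$ with $i\in P'\subseteq P$. The complement of $P'$ does not determine $i$, so $P'\setminus\{i\}$ does. Minimality gives $P'=P$. Minimal words span $\mathcal C^\perp$, so $\mathcal C^\perp\subseteq\mathcal C$, and (5.1) gives equality.

There are $\prod_{i=1}^{p/2-1}(2^i+1)\le c2^{p^2/8}$ self-dual codes (MacWilliams and Sloane 1977, Chap. 19), and at most $cp2^{p^2/4}$ codes in all. □

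*Proof of Theorem 3.1(c)* Assume $\int\psi=0$ and $\|\psi\|_2\le1$. Fix a large $M$, and let $m\le M$ and $k=2^m$. We remove the large coefficients of $\psi$ and then the large values.

Let $\psi_m$ retain the coefficients with $\hat\psi^2\le1/(kM^2)$. At most $k/M^2$ coefficients have $\hat\psi^2>M^2/k$. By Lemma 2.1(a), they contribute to $S_m$ with probability at most $c/M^2$. Each coefficient lies between these thresholds for $O(\log M)$ values of $m$. So the intermediate parts $\psi_m'$ satisfy $\sum_m\mathbb ES_m(\psi'_m)^2/2^m\le c\log M$.

The $\psi_m$ are partial sums of an orthogonal series. The Rademacher–Menshov inequality therefore gives $\|\kappa\|_2\le c\log M$ for $\kappa:=\max_{m\le M}|\psi_m|$. Put

$$\delta_m=M^{-2}+\int\kappa^21_{\{k/M^2<\kappa^2\le kM^2\}},\qquad\chi_m=\psi_m1_{\{\kappa^2\le\delta_mk\}} .$$

Then $\sum_m\delta_m\le c\log^3M$. The set $\{\kappa^2>kM^2\}$ contains a sample point with probability at most $cM^{-2}\log^2M$. The remaining part $\psi_m''=\psi_m1_{\{\delta_mk<\kappa^2\le kM^2\}}$ has $\|\psi''_m\|_2^2\le\delta_m$ and $\|\psi''_m\|_1\le\sqrt{\delta_m/k}$. Hence $\mathbb ES_m(\psi_m'')^2/k\le c\delta_m$.

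Also $\|\psi_m-\chi_m\|_1\le\sqrt{\delta_m/k}+\|\kappa\|_2^2/(M\sqrt k)$. Thus Lemma 5.2 applies to $\chi_m$ with $\tau_m=c\sqrt{\delta_m}\log^2M$, and $\sum_m\tau_m^2\le c\log^7M$. For even $p=\sqrt{8\log_2M}+O(1)$, it gives

$$\sum_{m\le M}\mathbb E\big(2^{-m/2}S_m(\chi_m)\big)^p\le cM2^{p^2/8}+cp2^{p^2/4}(c\log^7M)^{p/2}=M^{2+o(1)} .$$

Let $\mu>\Lambda_*$ and $\lambda=e^{\mu\sqrt{\log M}}$, so that $\lambda^p=M^{2\mu/\Lambda_*+o(1)}$. Markov's inequality, applied to the three parts, yields

$$\mathbb P\Big(\max_{m\le M}2^{-m/2}|S_m(\psi)|>3\lambda\Big)\le M^{2-2\mu/\Lambda_*+o(1)}+\frac{c\log^3M}{\lambda^2}+\frac{c\log^2M}M .$$

This is summable along $M=2^r$. Hence $\Lambda(\psi)\le\mu$ w.p.1, for each $\mu>\Lambda_*$. □

## 6 Choice of parameters

We return to (1.1), and write $z=(x,y)$. Suppose that the problem is feasible, that $g,h$ are continuous, and that $f(z,\cdot)\in L^1$ and $F(z,\cdot)\in L^2$ for every $z$. Suppose also that, on bounded sets, $f$ and $F$ are Hölder continuous in $z$ with integrable Hölder constants.

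**Theorem 6.1** *Use a linearly scrambled digital $(t,d)$-sequence in base 2 with $k=2^m$. Let $\rho_k\to\infty$ and $\rho_k\epsilon_k^2\to0$.*

(a) *Suppose that $\rho_k\le k\exp(-2\mu\sqrt{\log\log k})$ for all large $k$, with $\mu>\Lambda_d$. Then w.p.1 every accumulation point of optimal solutions of (3.1) is optimal for (1.1). If $d=1$ and $t=0$, it suffices that $\mu>\Lambda_*$.*

(b) *Suppose that $\rho_k\ge k\exp(-2\mu\sqrt{\log\log k})$ for all large $k$, with $\mu<\Lambda_*$. Then there is an instance with $F$ affine in $z$ and continuous in $\omega$ for which, w.p.1, the optimal solutions of (3.1) have a nonoptimal accumulation point.*

*Proof* (a) We follow the comparison argument of Lin et al. (2008, Theorem 4.1). Lemma 2.1(a) gives $e_m(\psi)\to0$ w.p.1 for $\psi\in L^2$, and Lemma 2.1(b) extends this to $L^1$. Apply it to the Hölder constants and at a countable dense set of points. It follows that $f_k$ and $F_k$ converge uniformly on bounded sets w.p.1.

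For a fixed feasible $\bar z$,

$$\|\Phi_{\epsilon_k}(\bar y,F_k(\bar z))\|=O\big(\|F_k(\bar z)-\mathbb EF(\bar z,\omega)\|+\epsilon_k\big).$$

By Theorem 3.1, this is $o(\rho_k^{-1/2})$ w.p.1. So $\theta_k(\bar z)\to\mathbb Ef(\bar z,\omega)$, simultaneously for all members $\bar z$ of a fixed minimizing sequence of (1.1).

Let optimal solutions $z^k$ converge to $z^*$ along a subsequence. The inequality $\theta_k(z^k)\le\theta_k(\bar z)$ bounds the penalty terms, so $z^*$ is feasible. It also gives $\mathbb Ef(z^*,\omega)\le\mathbb Ef(\bar z,\omega)$, so $z^*$ is optimal.

(b) Take $\psi$ from Theorem 3.1(b) and subtract its mean. Consider

$$\min\ -y\quad\text{s.t. }0\le y\le1,\quad0\le y\perp\mathbb E[\psi(\omega)y]\ge0 .$$

Its solution is $y=1$. Write $e_m=e_m(\psi)$. An optimal solution $y^k$ of (3.1) satisfies $\theta_k(y^k)\le\theta_k(0)=\rho_k\epsilon_k^2$. Hence $\sqrt{\rho_k}\,|\phi_{\epsilon_k}(y^k,e_my^k)|\le1+o(1)$.

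We have $|\phi_\epsilon-\phi_0|\le\epsilon$, and $|\phi_0(y,e_my)|\ge y|e_m|/2$ when $y\ge0$ and $|e_m|\le1$. Therefore $y^k\sqrt{\rho_k}\,|e_m|\le2+o(1)$. Since $\Lambda(\psi)>\mu$, we have $\limsup\sqrt{\rho_k}\,|e_m|=\infty$ w.p.1. Thus $y^k\to0$ along a subsequence. □

**Remark 6.1** The choice $\rho_k=k/(\log k)^\delta$ satisfies (a) for every $\delta>0$, in every dimension. The choice $\rho_k=k/(\log\log k)^2$ falls under (b). Yet it is safe for independent samples, by the proof of (a) and the law of the iterated logarithm. The larger penalties proposed by Lin et al. (2008) for quasi-Monte Carlo sampling thus need more regularity in $\omega$ than continuity. Their smooth numerical example is not affected.

## 7 Conclusion

For linearly scrambled digital sequences in base 2 at sample sizes $k=2^m$, the worst almost sure error over square integrable integrands is $k^{-1/2}\exp(\Theta(\sqrt{\log\log k}))$. This determines the admissible penalty growth for (1.1) up to the constant in the exponent. We have found that constant only for $d=1$ and $t=0$. Whether $\Lambda_*$ is also exact in higher dimensions remains open.
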